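# Minimax Inference for One Cluster-Based Graph When Only the Other Is Sparse

Claude

*Autonomous unpublished manuscript*

## Abstract

A variable clustering model carries two Gaussian graphical models: the latent variable graph and the cluster-average graph. Existing inference for an edge of either graph assumes that this same graph is sparse. Yet when one graph is sparse and connected, the other is generically complete. We ask how well an edge of one graph can be estimated when only the other is sparse. Let $n$ be the sample size, $s$ the degree of the sparse graph and $m$ the smallest cluster size. For $s\le n^{1/2-\eta}$ and a polynomial number $K\ge s^{4+\eta}$ of clusters, the minimax rate in both directions is, up to constants,
$$
\frac1{\sqrt n}+\frac{s^2\log\log n}{m^4\,n}+\frac{s^2\log n}{m^6\,n}.
$$
Thus root-$n$ inference on a complete graph is possible up to degree about $m^2n^{1/4}$, and no further. A polynomial-time estimator attains the rate without knowing $s$ and is asymptotically normal below the threshold. For larger degrees, up to order $n/\log n$, we determine the minimax exponent, which has four regimes.

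## 1 Introduction

Edge-wise inference in a sparse Gaussian graphical model is well understood. With $K$ nodes, degree $s$ and bounded spectrum, an entry of the precision matrix can be estimated at the rate $n^{-1/2}+s\log K/n$. This rate is optimal when $K\ge s^{2+\eta}$ (Ren et al., 2015; see also Janková and van de Geer, 2015).

In applications such as neuroimaging, the nodes of interest are clusters of observed variables. Eisenach et al. (2020) study this situation in the model of Bunea et al. (2020). The coordinates of $X\in\mathbb R^d$ are partitioned into clusters $G_1,\dots,G_K$, and
$$
X_a=Z_k+E_a\qquad(a\in G_k), \tag{1}
$$
where $Z\sim N(0,\Theta^{-1})$ and the errors $E_a\sim N(0,\gamma_a)$ are independent of each other and of $Z$. The model gives rise to two graphs:

(i) the *latent variable graph*, which is the support of $\Theta$;

(ii) the *cluster-average graph*, which is the support of the precision matrix of the vector $\bar X$ of cluster averages,
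$$
\Omega=(\Theta^{-1}+D)^{-1},\qquad D=\operatorname{diag}\Big(|G_k|^{-2}\sum_{a\in G_k}\gamma_a\Big).
$$

Eisenach et al. prove one central limit theorem for the entries of a sparse $\Theta$ and another for the entries of a sparse $\Omega$. These hypotheses are nearly incompatible. For almost all noise variances, one graph joins every pair of nodes that are connected by a path in the other (Proposition 1). On a large connected network, therefore, typically at most one of the two theorems applies. We ask whether the sparsity of one graph can support inference on the other, and at what price.

### 1.1 Our Contributions

We observe $n$ independent copies of $X$. Write $P\in\{\Theta,\Omega\}$ for the sparse matrix and $T$ for the other one, which is the target. All our results hold for both choices of $P$.

**1. The minimax rate for an edge of the dense graph.** Theorem 4 establishes the rate displayed in the abstract, and Theorem 5 gives the exponent for all $s\lesssim n/\log n$. For clusters of bounded size, the root-$n$ threshold falls from $s\asymp\sqrt n/\log n$ to $s\asymp n^{1/4}/\sqrt{\log n}$. Once $m\ge s^{1/4}$, the usual rate for a sparse graph is attained.

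**2. An estimator that treats the neighborhoods of a node separately.** A column of $T$ is a sum of contributions from the successive neighborhoods of a node in the sparse graph, the $j$th being damped by $m^{-j}$. We estimate the first three contributions by three different methods and then make a one-step correction. Theorem 6 provides confidence intervals.

**3. A lower bound that respects the degree constraint.** We attach undetectable nodes to the leaves of two trees. Their effect on the marginal law of the leaves is too dense to be cancelled within the model. We show that a random sparse perturbation can imitate it.

The closest results are those of Eisenach et al. (2020) and Ren et al. (2015). The latter allow approximately sparse targets, but $T$ need not be approximately sparse (Remark 7). It is known that additive noise destroys sparsity. Work on that phenomenon concerns the identification or estimation of the noiseless sparse graph (Katiyar et al., 2019; Byrd et al., 2021; Zahin et al., 2022). Linear functionals of a sparse vector with known dense loadings are treated by Collier et al. (2017), Cai and Guo (2017) and Xie and Huang (2025, 2026). Our functional is nonlinear, its loadings are unknown, and its rate depends on the row and column sparsity jointly. To our knowledge, this rate has not been studied.

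Section 2 relates the two graphs, Section 3 constructs the estimators, and Section 4 states the results. The appendices prove the theorems.

## 2 Background

### 2.1 Notation

Put $L=\log n$ and $\lambda=\sqrt{L/n}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_{\max}$ is the largest absolute entry. The coordinate vectors are $e_i$.

Constants $c,C$ depend only on the numbers $M,\eta$ of Section 4.1, and $n$ is sufficiently large in terms of these numbers. "With high probability" means with probability $1-o(1)$, uniformly over the parameter space.

Let $S=\Omega^{-1}$, $D_P=S-P^{-1}$ and $D_T=S-T^{-1}$. One of $D_P,D_T$ equals $D$ and the other is zero. Thus
$$
T=(P^{-1}+\Lambda)^{-1}=P-T\Lambda P,\qquad \Lambda=D_P-D_T=\pm D. \tag{2}
$$

### 2.2 The Two Graphs Are Rarely Both Sparse

**Proposition 1.** *Fix $P\succ0$. For Lebesgue-almost every $D$ with $P^{-1}+\Lambda\succ0$, and all $t\ne k$, we have $T_{tk}\neq0$ if and only if $t$ and $k$ are connected in the graph of $P$.*

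*Proof.* The matrix $T$ is block diagonal along the components of $P$. The entry $T_{tk}$ is a rational function of $\Lambda$, with expansion $\sum_j(-1)^j[P(\Lambda P)^j]_{tk}$ at zero. Let $t,i_1,\dots,i_j,k$ be a shortest path. No other ordering of its interior nodes gives a path from $t$ to $k$. Hence the coefficient of $\Lambda_{i_1i_1}\cdots\Lambda_{i_ji_j}$ is $(-1)^jP_{ti_1}\cdots P_{i_jk}\ne0$. A nonzero rational function vanishes only on a null set. ∎

### 2.3 Variable Clustering

We treat the partition as known. Under Assumption 2 below and $\log d=o(n)$, the COD algorithm of Bunea et al. (2020) recovers it, up to labels, with high probability (see Eisenach et al., 2020, Section 2.2). Our upper bounds and limit theorem then also hold with estimated clusters. The lower bounds hold even when the partition is known.

## 3 Estimation of the Dense Graph

For one observation, define a diagonal matrix $\widetilde D$ by
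$$
\widetilde D_{kk}=\frac{1}{|G_k|(|G_k|-1)}\sum_{a\in G_k}(X_a-\bar X_k)^2 .
$$
It is unbiased for $D$. Consequently $H_\Omega=\bar X\bar X^\top$ and $H_\Theta=\bar X\bar X^\top-\widetilde D$ are unbiased for $\Omega^{-1}$ and $\Theta^{-1}$.

### 3.1 One-step Estimators

Fix $t\neq k$ and let $x_t=Te_t$, $x_k=Te_k$. We use cross-fitting (Chernozhukov et al., 2018), and assume for simplicity that $6$ divides $n$. From one half of the sample we compute the estimates $\hat x_t,\hat x_k$ defined below. For each observation $l$ in the other half, put
$$
\varphi_l=e_k^\top\hat x_t+e_t^\top\hat x_k-\hat x_t^\top H_T^{(l)}\hat x_k. \tag{3}
$$
Then exchange the halves. Let $\widetilde T_{tk}$ and $\hat\sigma^2$ be the empirical mean and variance of the $n$ values $\varphi_l$.

The column estimates rest on two consequences of (2). With $z_0=Pe_t$, $z_1=P\Lambda z_0$ and $z_2=P\Lambda z_1$,
$$
x_t=z_0-z_1+T\Lambda z_1=z_0-z_1+(I-T\Lambda)z_2. \tag{4}
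$$

### 3.2 The Basic Estimator

Split the training half into three parts of size $n'=n/6$. Let $\hat S_j$ and $\hat H_j$ be the averages of $\bar X\bar X^\top$ and $H_P$ over part $j$. Let $\hat D$ be the average of $\widetilde D$ over part 1, and define $\hat D_P$ and $\hat\Lambda$ from it. Below, $C_0$ is a large constant, and an infeasible program returns zero.

First compute the CLIME columns (Cai et al., 2011),
$$
\check p_i\in\arg\min\{\|x\|_1:\|\hat H_1x-e_i\|_\infty\le C_0\lambda\}.
$$
Symmetrize them in the manner of Yuan (2010):
$$
\hat P\in\arg\min\Big\{\max_i\|Qe_i-\check p_i\|_1:\ Q=Q^\top,\ \|\hat H_1Q-I\|_{\max}\le C_0\lambda\Big\}.
$$
Let $\hat T=(\hat P^{-1}+\hat\Lambda)^{-1}$ if this matrix exists and has norm at most $2M$. Otherwise let $\hat T=0$.

Next put $u_1=\hat\Lambda\hat Pe_t$ and solve a program centered at the plug-in estimate:
$$
\check z\in\arg\min\{\|x-\hat Pu_1\|_1:\ \|\hat H_2x-u_1\|_\infty\le C_0\lambda\|u_1\|\}. \tag{5}
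$$
Let $\hat z_1$ be the projection of $\check z$ onto the Euclidean ball of radius $M\|u_1\|$, and put $u_2=\hat\Lambda\hat z_1$. The *basic estimator* uses (3) with
$$
\hat x_t=\hat Pe_t-\hat z_1+\hat Tu_2. \tag{6}
$$

### 3.3 The Refined Estimator

The sharp rate requires a better estimate of $Pu_2$. As in the estimation of sparse linear functionals (Collier et al., 2017), we threshold below the universal level. Define
$$
Y=2\hat P-\hat P(\hat S_3-\hat D_P)\hat P,\qquad \nu_i^2=(\hat P\hat S_2\hat P)_{ii},\qquad \tau=1+6\sqrt{\log L}.
$$
Here $Y$ is a de-sparsified estimator in the sense of Janková and van de Geer (2015).

Write a unit vector $u$ as $u'+u''$, where $u'$ retains the coordinates with $|u_i|>L^{-3}$. (Xie and Huang, 2026, also split a loading vector by size.) With $\operatorname{soft}(x,\tau)=\operatorname{sign}(x)(|x|-\tau)_+$, put
$$
y_j=\sum_iu_i''\operatorname{soft}\big(Y_{ji},\ \tau\nu_i\nu_j/\sqrt{n'}\big).
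$$
Let $\Pi_j$ be the projection onto $[y_j-h,y_j+h]$, where $h=(nL)^{-1/2}$, and set
$$
\Psi(u)_j=(\hat Pu')_j+\Pi_j\big((\hat Pu'')_j\big).
$$
The projection keeps the noise in the $y_j$ from accumulating over all $K$ coordinates. Extend $\Psi$ to $\mathbb R^K$ by positive homogeneity. The *refined estimator* uses (3) with
$$
\hat x_t=\hat Pe_t-\hat z_1+(I-\hat T\hat\Lambda)\Psi(u_2). \tag{7}
$$
Both estimators need only linear programming and matrix operations, and neither uses $s$.

## 4 Main Theoretical Results

### 4.1 Assumptions

Fix $M\ge4$ and $0<\eta<1/4$.

**Assumption 2.** *The eigenvalues of $\Theta$ lie in $[1/M,M]$, all $\gamma_a\le M$, and all $|G_k|\ge m\ge2$.*

**Assumption 3.** *Each column of $P$ has at most $s$ nonzero entries, where $4\le s\le c_0n/\log n$ for a small constant $c_0$. Moreover, $2\le K\le n^{1/\eta}$.*

Define the minimax radius
$$
\mathcal R=\inf\Big\{r:\ \inf_{\hat\theta}\,\sup\,\mathbb P\big(|\hat\theta-T_{12}|>r\big)\le\tfrac14\Big\},
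$$
where the supremum is over all models (1) satisfying both assumptions with the given $K,s,m$.

### 4.2 Minimax Rates

**Theorem 4.** *If $s\le n^{1/2-\eta}$ and $K\ge s^{4+\eta}$, then*
$$
\mathcal R\asymp\frac1{\sqrt n}+\frac{s^2\log\log n}{m^4n}+\frac{s^2\log n}{m^6n}.
$$
*The refined estimator attains the upper bound, which does not require $K\ge s^{4+\eta}$.*

In this range, root-$n$ estimation is therefore possible if and only if
$$
s\lesssim n^{1/4}\min\Big\{\frac{m^2}{\sqrt{\log\log n}},\ \frac{m^3}{\sqrt{\log n}}\Big\}.
$$
The second and third terms of the rate come from nodes at distance two and three from the target pair. At distance two there are at most $s^2$ nodes. An outside node can have $s$ undetected edges into this set only if their squared strength is $O(\log\log n/n)$. At distance three there is room for edges of squared strength $\log n/n$.

**Theorem 5.** *Let*
$$
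\psi=\frac1{\sqrt n}+s\lambda^2+\frac{(s^{3/2}\lambda^2)\wedge1}{m^2}+\frac{(s^2\lambda^2)\wedge1}{m^4}.
$$
*Then $\mathcal R\le C\psi$, and the basic estimator attains this bound. If $K\ge s^{4+\eta}$, then $\mathcal R\ge n^{-o(1)}\psi$.*

In particular, for $s\asymp n^a$ and $m\asymp n^b$ with $0\le a<1$, we obtain $\mathcal R=n^{-g(a,b)+o(1)}$, where
$$
g(a,b)=\min\Big\{\tfrac12,\ \ 1-a,\ \ 2b+(1-\tfrac{3a}2)_+,\ \ 4b+(1-2a)_+\Big\}.
$$
All four regimes occur. In the order listed, each term is the unique minimum at $(a,b)=(0.2,0)$, $(0.6,0.2)$, $(0.6,0.1)$ and $(0.4,0)$.

### 4.3 Asymptotic Normality

**Theorem 6.** *Suppose that Assumptions 2 and 3 hold, that $s\le n^{1/2-\eta}$, and that $s^2(m^{-4}\log\log n+m^{-6}\log n)=o(\sqrt n)$. Then the refined estimator satisfies*
$$
\sup_{x\in\mathbb R}\Big|\mathbb P\Big(\frac{\sqrt n(\widetilde T_{tk}-T_{tk})}{\hat\sigma}\le x\Big)-\Phi(x)\Big|\to0,
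$$
*uniformly over the model and over $t\neq k$. When $T=\Omega$, the asymptotic variance is $\Omega_{tt}\Omega_{kk}+\Omega_{tk}^2$.*

This is the variance that Eisenach et al. (2020) obtain when $\Omega$ itself is sparse.

**Remark 7 (Approximate sparsity does not suffice).** Fix $m$ and let $s\asymp n^a$ with $0<a<1/4$. Take the tree matrix $P_0$ of Appendix B, with branching number $s-2$ and a fixed depth large enough to give $N\ge n$ leaves. By (13), a column of $T$ then has $N$ entries of order $N^{-1/2}$. Its capped-$\ell_1$ sparsity $\sum_i\min(1,|T_{i1}|/\lambda)$ is at least of order $n/\sqrt L$. This exceeds the range $O(n/L)$ covered by Ren et al. (2015), while Theorem 6 gives root-$n$ inference.

Our results have three limitations. For $s>n^{1/2-\eta}$, we determine the rate only up to a factor $n^{o(1)}$. The lower bounds require $K\ge s^{4+\eta}$. Finally, the upper bounds use a two-sided spectral bound, as in Ren et al. (2015), whereas Eisenach et al. (2020) allow $\|\Theta^{-1}\|$ to grow.

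## Appendix A. Upper Bounds

### A.1 Main Proofs for the Estimators

Assumption 2 gives $\|P\|,\|T\|\le M$, $\|P^{-1}\|,\|T^{-1}\|\le2M$ and $\|\Lambda\|\le M/m$.

**Proposition 8 (Column error).** *With high probability, $\|\hat x_t-x_t\|^2\le C\rho$. For the basic estimator, $\rho=\psi-n^{-1/2}$. For the refined estimator, provided $s\le n^{1/2-\eta}$,*
$$
\rho=\frac{sL^7}{n}+\frac{s^2\log L}{m^4n}+\frac{s^2L}{m^6n}.
$$

#### Proof of Theorem 6 and of the upper bounds in Theorems 4 and 5

Expanding (3) gives
$$
\varphi_l-T_{tk}=-\hat x_t^\top(H_T^{(l)}-T^{-1})\hat x_k-(\hat x_t-x_t)^\top T^{-1}(\hat x_k-x_k).
$$
For fixed $x,x'$, the $L^4$ norm of $x^\top H_Tx'$ is at most $C\|x\|\|x'\|$.

Condition on the training half, and suppose Proposition 8 holds for both columns. The last term above is $O(\rho)$. Since $\rho\le C$, replacing $\hat x_t,\hat x_k$ by $x_t,x_k$ in the first term produces independent centered errors of variance $O(\rho)$. Therefore
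$$
\widetilde T_{tk}-T_{tk}=-\frac1n\sum_lx_t^\top(H_T^{(l)}-T^{-1})x_k+O_{\mathbb P}\big(\rho+\sqrt{\rho/n}\big).
$$
Both upper bounds follow, because $sL^7/n=o(n^{-1/2})$ when $s\le n^{1/2-\eta}$.

In Theorem 6 we have $\rho=o(n^{-1/2})$. Let $\sigma^2=\operatorname{Var}(x_t^\top H_Tx_k)$. If $T=\Omega$, Isserlis' formula gives $\sigma^2=T_{tt}T_{kk}+T_{tk}^2$. If $T=\Theta$, this expression is a lower bound for $\sigma^2$, since $\mathbb E(H_\Theta\mid Z)=ZZ^\top$. In both cases $\sigma^2\ge c$. The same replacement and the fourth-moment bound give $\hat\sigma^2-\sigma^2=o_{\mathbb P}(1)$. The Berry–Esseen theorem and Slutsky's lemma finish the proof. ∎

#### Proof of Proposition 8

Work on the events of Lemmas 9 and 14, and put $\Delta=\hat P-P$. Since $\|P\|_\infty\le M\sqrt s$,
$$
\|u_1\|\le C/m,\qquad \|u_1\|_1\le C\sqrt s/m,\qquad \|u_1-\Lambda z_0\|\le C\sqrt s\lambda/m .
$$
The vector $u_1$ is independent of $\hat H_2$, so $Pu_1$ is feasible for (5) with high probability. In that case
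$$
\|\check z-Pu_1\|_1\le2\|\Delta u_1\|_1\le Cs^{3/2}\lambda/m,\qquad\|\hat H_2(\check z-Pu_1)\|_\infty\le C\lambda/m.
$$
Lemma 14(c) yields $\|\check z-Pu_1\|^2\le Cm^{-2}(s^{3/2}\lambda^2+s^3\lambda^4)$. The ball onto which we project contains $Pu_1$. Hence
$$
\|\hat z_1-z_1\|^2\le Cm^{-2}\{(s^{3/2}\lambda^2)\wedge1\},\qquad
\|u_2-\Lambda z_1\|^2\le Cm^{-4}\{(s^{3/2}\lambda^2)\wedge1\}. \tag{8}
$$
The projection does not increase the $\ell_1$ norm, so
$$
\|u_2\|\le C/m^2,\qquad \|u_2\|_1\le Cs/m^2. \tag{9}
$$

For (6), we have $\|\hat Tu_2-T\Lambda z_1\|\le C(s\lambda\wedge1)/m^2+M\|u_2-\Lambda z_1\|$. The claim now follows from (4), (8) and $\|\Delta e_t\|^2\le Cs\lambda^2$.

For (7), Lemma 10 and (9) give
$$
\|\Psi(u_2)-Pu_2\|^2\le C(s^2\log L+sL^7)/(m^4n).
$$
Also $\|Pu_2-z_2\|\le M\|u_2-\Lambda z_1\|$ and $\|(\hat T\hat\Lambda-T\Lambda)z_2\|\le Cs\lambda/m^3$. Combine these bounds with (4) and (8), and use $2m^{-2}s^{3/2}L\le sL^2+m^{-4}s^2$. ∎

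### A.2 Key Lemmas for the Estimators

**Lemma 9 (Initial estimators).** *With high probability, $\Delta=\hat P-P$ and $\hat T$ satisfy*
$$
\max_i\|\Delta e_i\|\le C\sqrt s\lambda,\qquad \|\Delta\|\le\|\Delta\|_\infty\le Cs\lambda,\qquad\|\hat T-T\|\le C(s\lambda\wedge1).
$$

*Proof.* By Lemma 14(b), $P$ is feasible. Thus $x=\check p_i-Pe_i$ satisfies $\|x\|_1\le2\sqrt s\|x\|$ and $\|\hat H_1x\|_\infty\le2C_0\lambda$. For small $c_0$, Lemma 14(c) gives $\|x\|_1\le Cs\lambda$.

The definition of $\hat P$ now implies $\|\Delta e_i\|_1\le Cs\lambda$ and $\|\hat H_1\Delta e_i\|_\infty\le2C_0\lambda$. The first bound follows from Lemma 14(c), and the second from symmetry. If $s\lambda$ is below a small constant, the third follows by perturbing the two inverses and using Lemma 14(a). Otherwise it follows from $\|\hat T\|\le2M$. ∎

**Lemma 10 (Multiplication by a dense vector).** *Let $s\le n^{1/2-\eta}$, and let $u$ depend only on parts 1 and 2. With high probability,*
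$$
n\|\Psi(u)-Pu\|^2\le C\big\{(s^2\log L+sL^7)\|u\|^2+\|u\|_1^2\big\}.
$$

*Proof.* We may take $\|u\|=1$. Then $\|u'\|_1\le L^3$, so $n\|\Delta u'\|^2\le CsL^7$. It remains to treat $u''$.

*Step 1: a conditionally Gaussian representation.* Let $V=\hat PS\hat P$ and $\hat V=\hat P\hat S_3\hat P$. Since $\|\Delta\|=o(1)$, the spectrum of $V$ lies in $[c,C]$. By chi-square concentration, with high probability all the ratios $\nu_j^2/V_{jj}$ and $\hat V_{jj}/V_{jj}$ are $1+O(\lambda)$.

Direct calculation gives $Y=P+R+\Xi$, where
$$
R=-\Delta P^{-1}\Delta+\hat P(\hat D_P-D_P)\hat P-\operatorname{diag}\big(\hat V_{jj}/V_{jj}-1\big)V,\qquad
\Xi_{ji}=\frac{\hat V_{jj}}{V_{jj}}V_{ji}-\hat V_{ji}.
$$
Let $\mathcal F_j$ be generated by parts 1 and 2 and by the $j$th coordinates of $\hat P\bar X$ in part 3. Row $j$ of $R$ is $\mathcal F_j$-measurable. Given $\mathcal F_j$, row $j$ of $\Xi$ is centered Gaussian with covariance
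$$
(\hat V_{jj}/n')\,(V-Ve_je_j^\top V/V_{jj}).
$$

For a matrix $Q$, write $Q^\circ_{ji}=\sqrt{n'}Q_{ji}/(\nu_i\nu_j)$, and put $u_i^\circ=\nu_iu''_i$. Then
$$
y_j-(Pu'')_j=\frac{\nu_j}{\sqrt{n'}}\sum_iu_i^\circ\big\{\operatorname{soft}(Y^\circ_{ji},\tau)-P^\circ_{ji}\big\}. \tag{10}
$$
The conditional variance $v_{ji}$ of $\Xi^\circ_{ji}$ satisfies $v_{ji}\le2$ and $|v_{ji}-1|\le C(\lambda+V_{ji}^2)$. Lemmas 9 and 14(a), together with $sL\le\sqrt n$, give
$$
\|R^\circ\|\le C(s+\sqrt L),\qquad \max_i\big(\|R^\circ e_i\|^2+\|e_i^\top R^\circ\|^2\big)\le C(s+L). \tag{11}
$$

*Step 2: the bias.* Put
$$
\zeta_{ji}=\operatorname{soft}\big(R^\circ_{ji}\mathbf 1\{|R^\circ_{ji}|\le1\}+\Xi^\circ_{ji},\ \tau\big),\qquad \bar\zeta_{ji}=\zeta_{ji}-\mathbb E(\zeta_{ji}\mid\mathcal F_j).
$$
Soft thresholding is 1-Lipschitz and moves its argument by at most $\tau$. Hence
$$
|\operatorname{soft}(Y^\circ_{ji},\tau)-P^\circ_{ji}-\zeta_{ji}|\le2\tau\mathbf 1\{P_{ji}\ne0\}+(R^\circ_{ji})^2 .
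$$

For $g\sim N(0,1)$, the function $\mu\mapsto\mathbb E\operatorname{soft}(\mu+\sqrt vg,\tau)$ vanishes at zero and has derivative $\mathbb P(|\mu+\sqrt vg|>\tau)$. This derivative is Lipschitz in $(\mu,v)\in[-1,1]\times[0,2]$, uniformly over $\tau\ge2$. With $\pi=\mathbb P(|g|>\tau)$, it follows that
$$
|\mathbb E(\zeta_{ji}\mid\mathcal F_j)-\pi R^\circ_{ji}|\le C\big\{(R_{ji}^\circ)^2+\lambda|R^\circ_{ji}|+V_{ji}^2\big\}.
$$

Write the sum in (10) as $b_j+\sum_iu_i^\circ\bar\zeta_{ji}$. The matrices with entries $\mathbf 1\{P_{ji}\ne0\}$, $(R_{ji}^\circ)^2$ and $V_{ji}^2$ have row and column sums at most $s$, $C(s+L)$ and $C$, respectively. The same bounds hold for their operator norms. Using (11) for the two remaining terms, we obtain
$$
\|b\|\le C\big\{\tau s+L+\lambda\sqrt{s+L}\,\|u\|_1\big\}\le C(\tau s+L+\|u\|_1). \tag{12}
$$

*Step 3: the fluctuation.* Condition on $\mathcal F_j$. Since $|\zeta_{ji}|\le(|\Xi^\circ_{ji}|-\tau+1)_+$, we have $\mathbb E\zeta_{ji}^4\le Ce^{-(\tau-1)^2/4}=CL^{-9}$. For $|x|\le1$, Cauchy–Schwarz gives
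$$
\mathbb Ee^{x\bar\zeta_{ji}}\le1+x^2\,\mathbb E\big(\bar\zeta_{ji}^2e^{|\bar\zeta_{ji}|}\big)\le\exp(Cx^2L^{-4}).
$$

We have $\bar\zeta_{jj}=0$. The covariance of $(\Xi^\circ_{ji})_{i\ne j}$ is a rescaled Schur complement of $V$, so its spectrum lies in $[c,C]$. Lemma 15 therefore applies with a constant exponent. As $|u_i^\circ|\le CL^{-3}$, it gives
$$
\mathbb E\exp\Big(\pm L^2\sum_iu_i^\circ\bar\zeta_{ji}\Big)\le C.
$$
Thus $|\sum_iu_i^\circ\bar\zeta_{ji}|\le L^{-3/4}$, except with probability $Ce^{-L^{5/4}}$. Since $K\le e^{L/\eta}$, this holds for all $j$ with high probability.

*Step 4: the projection.* By Step 3, the interval $[y_j-h,y_j+h]$ contains $(Pu'')_j+\nu_jb_j/\sqrt{n'}$. Consequently
$$
\big|\Pi_j((\hat Pu'')_j)-(Pu'')_j\big|\le\min\{2h,|(\Delta u'')_j|\}+C|b_j|/\sqrt n.
$$
The squares of the minima sum to at most $2h\|\Delta u''\|_1\le Cs\|u\|_1/n$. Together with (12), this proves the lemma. ∎

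## Appendix B. Lower Bounds

### B.1 Main Proofs for the Lower Bounds

Take $|G_k|=m$ and $\gamma_a=1/4$. Then $\Lambda=\delta I$ with $\delta=\pm1/(4m)$, and
$$
T=\delta^{-1}\{I-(I+\delta P)^{-1}\}.
$$
In both directions, any $P$ with spectrum in $[1/4,2]$ defines a model satisfying Assumption 2.

It suffices to prove lower bounds when the data are $n$ samples from $N(0,P^{-1})$. If $P=\Theta$, one generates $X$ from such data by adding independent noise. If $P=\Omega$, the within-cluster residuals are independent of $\bar X$ and have a known law.

**The trees.** Take two disjoint complete $\beta$-ary trees of depth $j$, rooted at nodes 1 and 2. Each has $N=\beta^j$ leaves. Let $\mathcal V$ be the set of their nodes and $U$ the set of their leaves. Let $v_1,v_2$ be the normalized indicators of the two leaf sets. On $\mathcal V$ define
$$
P_0=I-(4\sqrt\beta)^{-1}\mathrm{Adj}.
$$
The adjacency matrix has norm at most $2\sqrt\beta$, so the spectrum of $P_0$ lies in $[1/2,3/2]$.

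On the normalized level indicators of one tree, $I+\delta P_0$ acts as a tridiagonal matrix with diagonal $1+\delta$ and off-diagonal $-\delta/4$. The corner entry of its inverse is $(\delta/4)^j$ divided by its determinant. Thus, for fixed $j$ and $i=1,2$,
$$
\big((I+\delta P_0)^{-1}e_i\big)_U=\theta v_i,\qquad |\theta|\asymp m^{-j}. \tag{13}
$$

**The hidden nodes.** Let $\bar s$ be the power of two in $(s/8,s/4]$. Divide the leaves of each tree into $r$ blocks of size $w=N/r$, and put $q=\bar sw/2$. Draw $B\in\{0,a\}^{q\times U}$ uniformly, subject to two constraints:

- every row has exactly one nonzero entry in each of the $2r$ blocks;
- every column has at most $\bar s$ nonzero entries.

We extend matrices indexed by $U$ to $\mathcal V$ by zeros. With $F=B^\top B$ and $\varepsilon=a^2r\bar s$,
$$
\|F\|_\infty\le2\varepsilon,\qquad v_1^\top Fv_2=qa^2r^2/N=\varepsilon/2. \tag{14}
$$

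We use four choices of parameters. Here $\lfloor x\rfloor_2$ is the largest power of two not exceeding $x$, and $c_1$ is a small absolute constant.

| $j$ | $\beta$ | $r$ | $na^2$ |
|---|---|---|---|
| 0 | $1$ | $1$ | $1$ |
| 1 | $\bar s$ | $\lfloor\sqrt{\bar s}\rfloor_2$ | $\min\{1,\ c_1n/(r\bar s)\}$ |
| 2 | $\bar s$ | $\bar s$ | $(\log L)/8$ |
| 3 | $\lfloor\bar s^{(2+\eta/4)/3}\rfloor_2$ | $\bar s$ | $(\eta/16)\log\bar s$ |

The case $j=0$ is a version of the construction of Ren et al. (2015).

**Proposition 11.** *Let $s\ge n^{1/5}$ and $K\ge s^{4+\eta}$. For $j=2,3$, assume also that $s\le n^{1/2-\eta}$. Then each row of the table gives $\mathcal R\ge c\,m^{-2j}\varepsilon$.*

#### Proof of the lower bounds in Theorems 4 and 5

Compare $P=I$ with $P=I+x(e_1e_2^\top+e_2e_1^\top)$, where $x=1/(4\sqrt n)$. The Kullback–Leibler divergence is $-\frac n2\log(1-x^2)\le1/16$. The values of $T_{12}$ are $0$ and $x/\{(1+\delta)^2-\delta^2x^2\}$. Hence $\mathcal R\ge cn^{-1/2}$, which settles both theorems when $s<n^{1/5}$.

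For $s\ge n^{1/5}$, the cases $j=2,3$ of Proposition 11 give Theorem 4. The cases $j=0,1$ give the second and third terms of $\psi$, up to a factor $CL$. For the fourth term, apply the case $j=2$ with any fixed $\eta'\le\eta$ and with sparsity $s\wedge\lfloor n^{1/2-\eta'}\rfloor$. This loses at most a factor $C(\eta')Ln^{2\eta'}$. Since $\eta'$ is arbitrary, Theorem 5 follows. ∎

#### Proof of Proposition 11

In all four cases, $r\le w$ and $N,q\le s^{2+\eta/4}$. The quantity $(r/w)e^{4na^2}$ is bounded for $j=0,1,3$ and equals $\sqrt L$ for $j=2$. It follows that
$$
\varepsilon\le c_1,\qquad \sqrt n\,ra^2\to0,\qquad\frac{q^2}{K}\exp\Big\{\frac{4r}we^{4na^2}\Big\}\to0. \tag{15}
$$

*Step 1: two sparse perturbations.* We construct symmetric matrices $A,A'$ on $U$ such that $A'$ imitates $A-F$. For $j\le1$, simply take $A=0$ and $A'=-F$. These matrices are sparse enough because $|U|\le2\bar s$.

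For $j=2,3$ we use moment matching, a technique of Lepski et al. (1999) and Cai and Low (2011). The idea that sparse contamination can imitate a shift also underlies lower bounds for estimating a null distribution (Cai and Jin, 2010).

Given the other rows of $B$, fewer than $q/\bar s=w/2$ columns of any block are full. Therefore:

> (★) Given the other rows, a row of $B$ chooses its positions independently across blocks, each uniformly from a set of size at least $w/2$.

For $i\ne i'$, it follows that $F_{ii'}/a^2$ is stochastically dominated by $\mathrm{Bin}(q,4/w^2)$, whose mean is $2\bar s/w\le2$. Since $N\le n$ and $a^2\le L/n$, with high probability all off-diagonal entries of $F$ are at most $L^3/n$. We define $A'$ on this event, and set $A'=0$ otherwise.

Let
$$
\kappa=\lceil4/\eta\rceil,\qquad\alpha=n^{-1/2-\eta/4},\qquad p=\bar s/(32\kappa N).
$$
Let $\mu_0$ put mass $p$ on each of $\pm\alpha,\dots,\pm\kappa\alpha$ and its remaining mass on zero. Let $\mathcal L_l$ be the Lagrange polynomials for the nodes $-\kappa,\dots,\kappa$, and define
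$$
\mu_x(\{l\alpha\})=\int\mathcal L_l\Big(\frac{z-x}\alpha\Big)\,d\mu_0(z),\qquad|l|\le\kappa .
$$
Then $\int f\,d\mu_x=\int f(z-x)\,d\mu_0(z)$ for every polynomial $f$ of degree at most $2\kappa$.

For $|x|\le L^3/n$, each mass of $\mu_x$ differs from that of $\mu_0$ by at most $C|x|/\alpha\le CL^3n^{-1/2+\eta/4}$. This is $o(p)$, because $p\ge cn^{-1/2+7\eta/8}$. Hence $\mu_x$ is a probability measure, with mass at most $4\kappa p$ away from zero.

Let $A$ have zero diagonal and independent $\mu_0$ entries above the diagonal, independently of $B$. Given $B$, let $A'_{ii}=-F_{ii}$, and draw $A'_{ii'}\sim\mu_{F_{ii'}}$ independently for $i<i'$. In either matrix, a row has at most $\bar s/4$ nonzero off-diagonal entries in expectation. By Chernoff's bound, all rows of both matrices have at most $\bar s$ such entries, except with probability $4N(e/4)^{\bar s}$. Note also that $\bar s\kappa\alpha\to0$.

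*Step 2: the priors.* Under prior 0, let $P=(P_0+A')\oplus I$.

For prior 1, reserve $q$ disjoint pools of $J=\lfloor K/(2q)\rfloor$ nodes outside $\mathcal V$. Choose one hidden node uniformly from each pool. On $\mathcal V$ and the hidden nodes, put
$$
P=\begin{pmatrix}P_0+A&-B^\top\\-B&I\end{pmatrix},
$$
and let $P$ be the identity elsewhere.

Under either prior, with high probability each column has at most $2\bar s+2\le s$ nonzero entries. By (14), for small $c_1$ the spectrum then lies in $[1/4,2]$. Both priors therefore give the parameter space probability $1-o(1)$. To any matrix that is not positive definite we assign an arbitrary fixed law for the data.

*Step 3: the mixtures are close.* Under prior 1, the marginal precision matrix of $\mathcal V$ is $P_0+A-F$. By Lemma 12, applied conditionally on $A$, the data mixture is within $o(1)$ in total variation of the mixture generated by $(P_0+A-F)\oplus I$. For $j\le1$, this is the mixture under prior 0.

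For $j=2,3$, condition on $B$ and replace the off-diagonal entries of $A-F$ by those of $A'$, one symmetric pair at a time. The two laws of the current entry share $2\kappa$ moments and are supported on $[-(\kappa+1)\alpha,(\kappa+1)\alpha]$. Except with probability $4N(e/4)^{\bar s}$, the other entries have absolute row sums at most $2\varepsilon+2\bar s\kappa\alpha\le1/4$. In that case Lemma 13 applies conditionally on them. The total cost in total variation is at most
$$
2N^2\Big[4\{8(\kappa+1)n^{-\eta/4}\}^{2\kappa+1}+4N(e/4)^{\bar s}\Big]=o(1).
$$

*Step 4: the targets are separated.* Taking a Schur complement gives
$$
T_{12}=-\delta^{-1}\big[(I+\delta P_0+\delta W)^{-1}\big]_{12},
$$
where $W=A'$ under prior 0 and $W=A-\frac\delta{1+\delta}F$ under prior 1. At $W=0$ this entry vanishes, because the trees are disjoint. The second-order resolvent identity and (13) yield
$$
T_{12}=\theta^2\big\{v_1^\top Wv_2+O(\|Wv_1\|\|Wv_2\|)\big\},
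$$
with an absolute implied constant.

Let $Q$ be either $A$ or $A'+F$. For $j\le1$ we have $Q=0$. For $j=2,3$, given $B$, the matrix $Q$ has zero diagonal and independent centered entries above it, with variances at most $Cp\alpha^2$. Since $\varepsilon\ge\bar s^2/n$ and $\bar s\ge n^{1/5}/8$,
$$
\mathbb E(v_1^\top Qv_2)^2\le C\alpha^2/\bar s=o(\varepsilon^2),\qquad\mathbb E\|Qv_i\|^2\le C\bar s\alpha^2=o(\varepsilon).
$$
By (14),
$$
\frac{T_{12}}{\theta^2\varepsilon}=O(\varepsilon)+o_{\mathbb P}(1)-\begin{cases}1/2&\text{under prior 0},\\[2pt] \delta/\{2(1+\delta)\}&\text{under prior 1}.\end{cases}
$$
The two constants differ by at least $4/9$. For small $c_1$, the targets thus lie with high probability in two fixed intervals at distance at least $\theta^2\varepsilon/4$.

If $\mathcal R<\theta^2\varepsilon/10$, some test between the priors would have error probabilities summing to at most $1/2+o(1)$. This contradicts Step 3, and (13) completes the proof. ∎

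### B.2 Key Lemmas for the Lower Bounds

**Lemma 12 (The hidden nodes are undetectable).** *Assume (15), and fix $A$ with $\|A\|_\infty\le1/8$. Under prior 1, the law of the data is within $o(1)$ in total variation, uniformly in $A$, of the law in which the columns in $\mathcal V$ keep their marginal distribution and all other columns are independent standard Gaussian noise.*

*Proof.* Let $\mathbb X$ be the $n\times|\mathcal V|$ data matrix on $\mathcal V$. Given $(\mathbb X,B)$, the pools are independent. Pool $h$ consists of noise, except for one uniformly placed column with law $N(\mathbb Xb,I_n)$, where $b$ is row $h$ of $B$.

By the chain rule and convexity, the Kullback–Leibler divergence between the two laws is at most
$$
\sum_{h=1}^q\mathbb E\,\mathrm{KL}\big(\text{law of pool }h\text{ given }(\mathbb X,B_{-h})\ \big\|\ \text{noise}\big). \tag{16}
$$
Here we used that the earlier pools are independent of pool $h$ given $(\mathbb X,B_{-h})$.

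Fix $h$ and $B_{-h}$. Let $f$ be the conditional density of the hidden column given $\mathbb X$, relative to $N(0,I_n)$. The pool has relative density $J^{-1}\sum_{l\le J}f(y_l)$. Its chi-square divergence, and hence its KL divergence, is at most $\|f\|_{L^2}^2/J$.

Put $W=A-B_{-h}^\top B_{-h}$ and $\Sigma=(P_0+W)^{-1}$. By (14), $\|W\|_\infty\le1/4$. The matrix $G=(P_0^{-1})_{UU}$ has nonnegative entries and, by symmetry, equal row sums. Thus $\|G\|_\infty\le\|P_0^{-1}\|\le2$. Since $\Sigma_{UU}=(I+GW_{UU})^{-1}G$, we obtain
$$
\|\Sigma_{UU}\|_\infty\le4. \tag{17}
$$

Let $\mathbb Q=N(0,\Sigma)^{\otimes n}$. Given $b$, the density of $\mathbb X$ relative to $\mathbb Q$ is
$$
\ell_b=(1-b^\top\Sigma b)^{n/2}\exp(\|\mathbb Xb\|^2/2).
$$
Let $b,b',b''$ be independent draws from the conditional law in (★), which is valid for all four values of $j$. Bayes' formula and Jensen's inequality give
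$$
\mathbb E\|f\|_{L^2}^2
=\mathbb E_{\mathbb Q}\frac{\mathbb E_{b,b'}\,\ell_b\ell_{b'}e^{\langle\mathbb Xb,\mathbb Xb'\rangle}}{\mathbb E_{b''}\ell_{b''}}
\le\mathbb E_{b,b',b''}\,\mathbb E_{\mathbb Q}\big[\ell_b\ell_{b'}\ell_{b''}^{-1}e^{\langle\mathbb Xb,\mathbb Xb'\rangle}\big].
$$

We apply Hölder's inequality with four exponents equal to 4. By (17), all bilinear forms $b^\top\Sigma b'$ are at most $8ra^2=o(n^{-1/2})$ in absolute value. Hence
$$
\mathbb E_{\mathbb Q}\ell_b^{\pm4}=(1-b^\top\Sigma b)^{\pm2n}(1\mp4b^\top\Sigma b)^{-n/2}=1+o(1),
$$
$$
\mathbb E_{\mathbb Q}e^{4\langle\mathbb Xb,\mathbb Xb'\rangle}=\big\{(1-4b^\top\Sigma b')^2-16(b^\top\Sigma b)(b'^\top\Sigma b')\big\}^{-n/2}=e^{4nb^\top\Sigma b'+o(1)}.
$$
Thus $\mathbb E\|f\|_{L^2}^2\le2\,\mathbb E_{b,b'}e^{nb^\top\Sigma b'}$.

Fix $b'$ and put $y=\Sigma_{UU}b'/a$. By (17), $\|y\|_\infty\le4$ and $\|y\|_1\le8r$. Property (★) and convexity of the exponential give
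$$
\mathbb E_be^{nb^\top\Sigma b'}\le\exp\Big\{\frac2w\sum_{i\in U}\big(e^{na^2|y_i|}-1\big)\Big\}\le\exp\Big\{\frac{4r}we^{4na^2}\Big\}.
$$
Since $q/J\le Cq^2/K$, the sum (16) tends to zero by (15). Pinsker's inequality completes the proof. ∎

**Lemma 13 (Changing one entry).** *Let $Q\succeq I/4$, let $i\ne i'$, and put $Q_x=Q+x(e_ie_{i'}^\top+e_{i'}e_i^\top)$. Suppose two probability measures on $[-\omega,\omega]$, with $\omega\le1/(16\sqrt n)$, share their first $k$ moments. Then the corresponding mixtures of $N(0,Q_x^{-1})^{\otimes n}$ are within $4(8\omega\sqrt n)^{k+1}$ in total variation.*

*Proof.* Let $\xi_1,\xi_2\in[-4,4]$ be the nonzero eigenvalues of $Q^{-1}(e_ie_{i'}^\top+e_{i'}e_i^\top)$. The likelihood ratio relative to $x=0$ is
$$
\ell_x=\{(1+x\xi_1)(1+x\xi_2)\}^{n/2}\exp\Big(-x\sum_{l=1}^nX_{li}X_{li'}\Big).
$$
It is holomorphic in $x$ on a neighborhood of the disc $|x|\le r_0=1/(8\sqrt n)$. On that disc,
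$$
\mathbb E_0|\ell_x|=\prod_{l=1}^2\Big(\frac{|1+x\xi_l|}{1+\xi_l\operatorname{Re}x}\Big)^{n/2}\le e^{32nr_0^2}\le2 .
$$
By Cauchy's formula, the Taylor coefficient of order $l$ has $L^1$ norm at most $2r_0^{-l}$. The terms of order at most $k$ cancel between the two mixtures. The total variation distance is therefore at most $2\sum_{l>k}(\omega/r_0)^l\le4(\omega/r_0)^{k+1}$. ∎

## Appendix C. Concentration Results

**Lemma 14.** *Under Assumptions 2 and 3, the following hold for $j=1,2$.*

(a) *With high probability, $\|\hat D-D\|\le C\lambda/m$.*

(b) *For each fixed $x$, $\|(\hat H_j-P^{-1})x\|_\infty\le C\lambda\|x\|$ with probability at least $1-(nK)^{-1}$.*

(c) *With high probability, $\|x\|^2\le C\big(\|x\|_1\|\hat H_jx\|_\infty+\lambda^2\|x\|_1^2\big)$ for all $x$.*

*Proof.* Each $\widetilde D_{kk}$ is a nonnegative combination of $\chi_1^2$ variables, with mean at most $M/m$. Its sub-exponential norm is thus $O(1/m)$. Each coordinate of $H_Px$ has sub-exponential norm $O(\|x\|)$. Bernstein's inequality and $\log K\le L/\eta$ give (a) and (b), for each part of the sample.

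For (c) we follow Loh and Wainwright (2012). Let $k=\lfloor cn/L\rfloor$ with $c$ small. Apply Bernstein's inequality on $1/4$-nets, take a union bound over at most $(9K)^{2k}$ points, and use (a). With high probability, every principal submatrix of $\hat H_j-P^{-1}$ of order at most $2k$ then has norm at most $1/(4M)$. Splitting $x$ into blocks of $k$ coordinates, in decreasing order of magnitude, gives
$$
|x^\top(\hat H_j-P^{-1})x|\le\frac1{4M}\big(\|x\|+\|x\|_1/\sqrt k\big)^2.
$$
Now use $P^{-1}\succeq I/M$ and $x^\top\hat H_jx\le\|x\|_1\|\hat H_jx\|_\infty$. ∎

**Lemma 15 (Chen et al., 2015, Theorem 1(i)).** *Let $\xi$ be a centered Gaussian vector with $\operatorname{Cov}(\xi)\preceq p\operatorname{diag}(\operatorname{Var}\xi_i)$. Then, for all nonnegative measurable functions $f_i$,*
$$
\mathbb E\prod_if_i(\xi_i)\le\prod_i\big(\mathbb Ef_i(\xi_i)^p\big)^{1/p}.
$$
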